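# ON THE KOLMOGOROV RISK OF ESTIMATING INTERCEPT AND SLOPE DISTRIBUTIONS IN RANDOM COEFFICIENT REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each case in a random sample responds linearly to a stimulus, with its own intercept and slope, and is observed once. Suppose that the slopes lie in a known bounded interval, that the conditional response densities are bounded, and that the design density has positive, finite one-sided limits at the origin. We show that, without smoothness assumptions, the minimax Kolmogorov risk for the intercept distribution is of order $n^{-1/2}\log n$, and we find the exact constant. It depends on the design only through the logarithmic mean of the two limits. For a nonnegative stimulus with a positive, finite right limit, the order is $n^{-1/2}(\log n)^{3/2}$, and we again find the constant. We also obtain the exact pointwise risks, and parallel results for the slope when the intercept is bounded and the design has Cauchy-type tails.

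## 1. Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a stimulus $X$ and a response

$$Y=A+BX,\tag{1.1}$$

where the unobserved pair $(A,B)$ is independent of $X$. If the intercepts could be seen, their empirical distribution function would estimate $F_A$ with Kolmogorov error of order $n^{-1/2}$. It would need no smoothness, and it would be asymptotically minimax [Dvoretzky, Kiefer and Wolfowitz (1956)]. We ask what takes its place in (1.1), and how much accuracy is lost.

Beran, Feuerverger and Hall (1996), whose main subject is the joint density of $(A,B)$, point out that the two marginal laws are conditional laws of the data. That of $A$ is found at $X=0$, and that of $B$, after rescaling, at $X=\pm\infty$. Ordinary smoothing therefore applies, and it may seem that linearity has little to add. If $B$ and the conditional densities are bounded, then $P(Y\le y\mid X=x)$ is Lipschitz in $x$, which yields the rate $n^{-1/3}$.

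In fact linearity brings the rate to within a logarithm of $n^{-1/2}$. Let the slopes lie in a known interval of length $\ell$, and let $A+Bx$ have a density bounded by $M$ for all $x$ near $0$. Let the design density have positive, finite limits $g_\pm$ at $0\pm$, with logarithmic mean

$$G=\frac{g_+-g_-}{\log g_+-\log g_-}\qquad(G=g_+\text{ if }g_+=g_-).$$

We prove that the minimax Kolmogorov risk is asymptotic to

$$\frac1{2\pi}\Big(\frac{\ell M}{G}\Big)^{1/2}\frac{\log n}{n^{1/2}}.\tag{1.2}$$

If instead $X\ge0$, as when the stimulus is a dose, the risk is asymptotic to

$$\frac1{3\pi}\Big(\frac{\ell M}{g_+}\Big)^{1/2}\frac{(\log n)^{3/2}}{n^{1/2}}.\tag{1.3}$$

The design may be bounded or Normal, and $(A,B)$ need not have a density.

Beran, Feuerverger and Hall smooth periodically in $\arctan X$, so that the two tails of the design are joined as on a Möbius band. Our results determine what joining them is worth. For a bounded intercept and Cauchy-type design tails, it improves the Kolmogorov risk for $F_B$ by a factor of order $(\log n)^{1/2}$, and the two tail constants combine through their logarithmic mean.

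Later work on (1.1) has mostly concerned the joint density. Hoderlein, Klemelä and Mammen (2010) treat Cauchy-type designs, Holzmann and Meister (2020) obtain optimal rates for lighter polynomial tails, and Gaillac and Gautier (2022) treat bounded designs. All these rates depend on smoothness of the density. Breunig (2021) gives pointwise limit theory for functionals, including distributions of potential outcomes, under smoothness and a design of full support. Escanciano (2020) shows, under regularity conditions, that distribution functions of the coefficients have infinite efficiency bounds.

The closest result that we know is that of Ritov (1998) in emission tomography, where all directions are observed. There the mass of a fixed region can be estimated at the optimal rate $(\log n/n)^{1/2}$. The same pointwise rate occurs in Wicksell's problem [Groeneboom and Jongbloed (1995)]. Here an arbitrarily small range of directions suffices, the design may jump or end at the direction of interest, and the loss is uniform in $y$.

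Our method starts from the identity

$$E(e^{irY}\mid X=x)=E(e^{irA}e^{irBx}).\tag{1.4}$$

For bounded $B$, the right-hand side is a band-limited function of $x$. Its value at $x=0$ can therefore be recovered with almost no bias, by a kernel whose width is inversely proportional to $r$. The corresponding "bow-tie" property is familiar in tomographic sampling [Rattey and Lindgren (1981)]. Our kernels are built from the eigenfunctions of the finite Hilbert transform [Koppelman and Pincus (1959)]. Related kernels, and the logarithmic mean, occur for orthogonal polynomials whose weight has a jump [Foulquié Moreno, Martínez-Finkelshtein and Sousa (2011)].

The estimation error resembles a log-correlated field, and we borrow ideas from that subject. The lower bound uses a random shift, in the spirit of Shamov (2016), and a truncated second moment, as in Berestycki (2017). The form of the constant in (1.3) is that of a branching random walk with decreasing variances [Fang and Zeitouni (2012)].

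The estimator is defined in Section 2, the theorems are stated in Section 3, and they are proved in Section 4.

## 2. Methodology

**2.1. *Kernels.*** For real $\beta$ define

$$q_\beta(b)=\Big(\frac{1-b}{1+b}\Big)^{i\beta},\qquad Q_\beta(u)=\int_{-1}^1q_\beta(b)e^{-ibu}\,db,\qquad K_\beta(u)=\frac{e^{\pi\beta\operatorname{sgn}u}}{2\pi}Q_\beta(u).$$

Since $q_\beta(-b)=\overline{q_\beta(b)}$, both $Q_\beta$ and $K_\beta$ are real. The kernel $K_0(u)$ is $\sin u/(\pi u)$. We shall see that every $K_\beta$ has Fourier transform equal to $1$ on $(-1,1)$. Increasing $\beta$ moves its weight to the right of the origin.

**2.2. *Estimation of $F_A$.*** Let $B\in[b_1,b_2]$ and $\ell=b_2-b_1>0$. Replacing $Y$ by $\{2Y-(b_1+b_2)X\}/\ell$, we may and shall assume that $|B|\le1$. This transformation leaves the product $\ell M$ unchanged.

Put $L=\log n$. We use the design points in a fixed interval $I$, equal to $[-h,h]$ for a two-sided design and to $[0,h]$ for a one-sided design. Divide $I$ into bins of length $h/\lceil n^{2/3}\rceil$.

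Fix $\rho>1$. Let $w$ be an even, infinitely differentiable taper that equals $1$ on $[0,1]$, is nonincreasing on $[1,\rho]$ and vanishes beyond $\rho$. Put $r_j=\rho^jL^{1/2}$, and let $J$ be the largest index with $r_J\le n^{1/2}L^{-1/4}$. The frequency bands are

$$w_0(r)=w(r/r_0),\qquad w_j(r)=w(r/r_j)-w(r/r_{j-1}),\quad1\le j\le J.$$

For $j\ge1$, $w_j$ is nonnegative and vanishes unless $r_{j-1}\le|r|\le r_{j+1}$.

Each band has its own kernel. Let $p=\lceil8L/\log L\rceil$, and let $k_0$ be the polynomial of degree at most $p$ such that $\int_Ik_0P=P(0)$ for all polynomials $P$ of degree at most $p$. For $j\ge1$ let

$$k_j(x)=\lambda_jK_{\beta_j}(\lambda_jx)\exp(-4Lx^2/h^2),\qquad\lambda_j=r_{j+1}+8L/h,$$

where

$$\beta_j=\begin{cases}(2\pi)^{-1}\log(g_+/g_-),&\text{for a two-sided design},\\ \pi^{-1}\log(n^{1/2}L^4/r_j),&\text{for a one-sided design}.\end{cases}\tag{2.1}$$

Let $v_{ji}$ be the integral of $k_j$ over the bin containing $X_i$, divided by the number of design points in that bin, with $v_{ji}=0$ if $X_i\notin I$. These are binned versions of the weights of Gasser and Müller (1979). Define

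$$\hat\phi(r)=\sum_{j=0}^Jw_j(r)\sum_{i=1}^nv_{ji}e^{irY_i},\qquad\hat F_A(y)=\frac12-\frac1\pi\int_0^\infty\Im\{e^{-iry}\hat\phi(r)\}\frac{dr}r,\tag{2.2}$$

and truncate $\hat F_A$ to $[0,1]$. The estimator does not use $M$. Apart from the choice of $I$, it uses the design density only through the ratio $g_+/g_-$ in the two-sided case.

## 3. Theory

We first indicate informally where the rates come from. At frequency $r$, about $n/r$ observations are useful, so that $\hat\phi(r)$ has variance of order $r/n$. Inversion multiplies this by $r^{-2}$. Every octave up to $n^{1/2}$ thus contributes equally, and the pointwise variance is of order $L/n$. At the worst value of $y$ the errors from the different octaves reinforce one another, giving $L/n^{1/2}$. With a one-sided design, the kernel at frequency $r$ must be made nearly one-sided, which multiplies its variance by about $\log(n/r^2)$.

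Let $\mathscr P$ be the class of laws of $(A,B)$ such that $b_1\le B\le b_2$ and, for every $|x|\le h$, $A+Bx$ has a density bounded by $M$. The law of $X$ is fixed and satisfies one of two conditions.

**(C1)** In a neighborhood of $0$, it has a density $g$ with limits $g_\pm\in(0,\infty)$ at $0\pm$.

**(C2)** $X\ge0$, and in a neighborhood of $0$ its law has a density $g$ with limit $g_+\in(0,\infty)$ at $0+$.

Decreasing $h$ only enlarges $\mathscr P$, and the laws used in our lower bounds belong to $\mathscr P$ for every $h$. We therefore take $h$ so small that $g$ is bounded away from $0$ and $\infty$ on $I$. Write $\|\cdot\|$ for the supremum norm on $\mathbb R$, and put

$$R_n=\inf_{\hat F}\sup_{\mathscr P}E\|\hat F-F_A\|,\qquad R_n(y)=\inf_{\hat F}\sup_{\mathscr P}E\{\hat F(y)-F_A(y)\}^2,$$

the infima being over all estimators.

**THEOREM 3.1.** *Under* (C1), *for each fixed $y$,*

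$$R_n\sim\frac1{2\pi}\Big(\frac{\ell M}G\Big)^{1/2}\frac{\log n}{n^{1/2}},\qquad R_n(y)\sim\frac{\ell M}{4\pi^2G}\,\frac{\log n}n.$$

**THEOREM 3.2.** *Under* (C2), *for each fixed $y$,*

$$R_n\sim\frac1{3\pi}\Big(\frac{\ell M}{g_+}\Big)^{1/2}\frac{(\log n)^{3/2}}{n^{1/2}},\qquad R_n(y)\sim\frac{\ell M}{8\pi^2g_+}\,\frac{(\log n)^2}n.$$

In both cases the estimator (2.2) attains the two risks asymptotically to within factors $\rho$ and $\rho^2$, respectively, and $\rho$ may be taken arbitrarily close to $1$.

The same construction gives an upper bound that holds simultaneously over a range of stimuli and allows unbounded slopes.

**THEOREM 3.3.** *Suppose that $X$ has a density bounded away from $0$ and $\infty$ on $[x_1-h,x_2+h]$, and that $A+Bx$ has a density bounded by $M$ for every $x$ in that interval. Suppose also that $P(|B|>t)\le C_0\exp(-c_0t^\kappa)$ for all $t>0$, with known positive constants $C_0,c_0,\kappa$. Then there is an estimator for which*

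$$E\sup_{x_1\le x\le x_2}\sup_y|\hat F(y|x)-P(A+Bx\le y)|=O\{n^{-1/2}(\log n)^{1+1/(2\kappa)}\}.$$

*If $|B|$ has a known bound, the exponent of $\log n$ may be replaced by $1$.*

**REMARK 3.1** (The slope distribution). The equation $Y/X=B+A(1/X)$ is again of the form (1.1). Suppose that $A$ lies in a known interval of length $\ell$, and that $B+Au$ has a density bounded by $M$ for $|u|\le h$. If $X$ has a density with $x^2f_X(x)\to d_\pm\in(0,\infty)$ as $x\to\pm\infty$, then $1/X$ satisfies (C1) with $g_\pm=d_\pm$. Hence Theorem 3.1 holds for $F_B$, with $G$ the logarithmic mean of $d_+$ and $d_-$. If $X>0$ and only the right tail is present, Theorem 3.2 holds for $F_B$ with $g_+=d_+$.

**REMARK 3.2** (A least favorable submodel). When $g_+=g_-$, our lower bounds use only laws under which $B$ is uniform on $[b_1,b_2]$ and independent of $A$. To first order, the full problem is no harder than this deconvolution problem, in which the slope distribution is known.

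**REMARK 3.3** (Scope). Theorem 3.3 covers the second simulation of Beran, Feuerverger and Hall, in which design and coefficients are Normal, and gives the rate $n^{-1/2}(\log n)^{5/4}$. We do not claim that its logarithmic factor is optimal for unbounded slopes. The remainder terms in our proofs decrease slowly, and we have not studied finite-sample performance.

## 4. Proofs

Write $k^{\rm ft}(\omega)=\int k(x)e^{i\omega x}dx$, interpreted in $L^2$ when necessary. For complex $z\notin[-1,1]$, let $\Phi_\beta(z)=\{(z-1)/(z+1)\}^{i\beta}$, with the principal branch. Then $|\Phi_\beta|\le e^{\pi|\beta|}$, and $|\Phi_\beta|\le1$ in the upper half-plane if $\beta\ge0$.

**LEMMA 4.1.** *With ratios defined by continuity at $\beta=0$:*

(a) *$K_\beta^{\rm ft}(b)$ equals $1$ for $|b|<1$ and $1-\Phi_\beta(b)$ for $|b|>1$;*

(b) *$Q_\beta(0)=2\pi\beta/\sinh\pi\beta$ and $\int e^{-\pi\beta\operatorname{sgn}u}K_\beta(u)^2du=\beta/\sinh\pi\beta$;*

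(c) *$|K_\beta(u)|+|Q_\beta(u)|\le C(1+|\beta|)\log(2+|u|)/(1+|u|)$, where $C$ is absolute;*

(d) *$\int_{-1}^1q_\beta(b)(z-b)^{-2}db=Q_\beta(0)\Phi_\beta(z)/(z^2-1)$.*

PROOF. The case $\beta=0$ is elementary, so let $\beta\ne0$ and omit the subscript. The function $1-\Phi$ is bounded, is analytic off $[-1,1]$, and is asymptotic to $2i\beta/z$ at infinity. For $|b|<1$ we have $\Phi(b\pm i0)=e^{\mp\pi\beta}q(b)$. Cauchy's formula gives

$$1-\Phi(z)=\frac{\sinh\pi\beta}{\pi i}\int_{-1}^1\frac{q(b)}{b-z}\,db=\pm\frac{\sinh\pi\beta}\pi\int_{\pm u>0}Q(u)e^{izu}du,\qquad\pm\Im z>0.$$

Letting $z\to\infty$ in the first equality gives $Q(0)$, and differentiating it gives (d). Taking boundary values in the second gives

$$2\sinh(\pi\beta)K^{\rm ft}(b)=e^{\pi\beta}\{1-\Phi(b+i0)\}-e^{-\pi\beta}\{1-\Phi(b-i0)\},$$

which is (a). The integral in (b) equals $(2\pi)^{-1}\int KQ$. By Parseval's identity and (a), this is $Q(0)/(2\pi)$.

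The functions $q1_{(-1,1)}$ and $K^{\rm ft}$ are bounded by $2$ and vanish at infinity. Away from $\pm1$, their derivatives are bounded by $2|\beta|/|1-b^2|$. For $|u|\ge1$, we obtain (c) by removing the $|u|^{-1}$-neighborhoods of $\pm1$ and integrating by parts. For $|u|<1$ we have $|Q|\le2$. Also $K^{\rm ft}(b)=2i\beta/b+O(R^2/b^2)$ for $|b|\ge R=2(1+|\beta|)$, so boundedness of the sine integral gives $|K|\le CR$. □

In proving Theorems 3.1 and 3.2 we take $[b_1,b_2]=[-1,1]$. Define

| | $V_j$ | $\sigma_1$ | $\sigma_2$ | $\mathscr D$ |
|---|---|---|---|---|
| (C1) | $(\pi G)^{-1}$ | $L/\{2(\pi G)^{1/2}\}$ | $L/(2\pi G)$ | $\mathbb R\setminus\{0\}$ |
| (C2) | $2\beta_j/g_+$ | $L^{3/2}/\{3(\pi g_+)^{1/2}\}$ | $L^2/(4\pi g_+)$ | $(0,\infty)$ |

Both theorems then assert that

$$R_n\sim\Big(\frac{2M}{\pi n}\Big)^{1/2}\sigma_1,\qquad R_n(y)\sim\frac{M\sigma_2}{\pi n}.\tag{4.1}$$

Below, $C$ denotes a generic constant not depending on $n$.

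### PROOF OF THE UPPER BOUNDS IN (4.1)

All remainders are uniform over $\mathscr P$. Truncation cannot increase the error, so we ignore it. The $V_j$ are nonincreasing and of exact order $1+|\beta_j|$. Comparison with integrals shows that

$$\sum_{j=1}^JV_j^{1/2}\log\rho\sim\sigma_1,\qquad\sum_{j=1}^JV_j\log\rho\sim\sigma_2.\tag{4.2}$$

*Step 1: The weights.* Let $\mathscr E$ be the event that every bin count is within a factor $1\pm L^{-1}$ of its mean. The means are of order $n^{1/3}$, so $P(\mathscr E^c)\le\exp(-n^{1/4})$ for large $n$. In Steps 1–4 we condition on a design in $\mathscr E$. By the Cauchy–Schwarz inequality in each bin,

$$\sum_iv_{ji}^2\le\frac{1+o(1)}n\int_I\frac{k_j^2}g.$$

Let $j\ge1$. Lemma 4.1(b) gives

$$\int_{\mathscr D}K_{\beta_j}(u)^2/g_{\operatorname{sgn}u}\,du\le\{1+o(1)\}V_j.$$

Under (C1) this follows from $g_\pm=(g_+g_-)^{1/2}e^{\pm\pi\beta_j}$, and under (C2) from $\min_j\beta_j\to\infty$. By Lemma 4.1(c), the range $|x|>1/L$ contributes $O(L^5)$ to $\int k_j^2$. Therefore

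$$\sum_iv_{ji}^2\le n^{-1}(1+\varepsilon_j)r_{j+1}V_j,\qquad\max_i|v_{ji}|\le Cn^{-1}\lambda_jV_j.\tag{4.3}$$

Here $\varepsilon_j\ge0$ is uniformly $o(1)$ when $r_j\ge L^6$, and is at most $C(1+L/r_j)$ otherwise. In particular, $\sum_j\varepsilon_j=o(L)$.

Expansion in Legendre polynomials shows that $\int_Ik_0^2$ is $O(p)$ under (C1) and $O(p^2)$ under (C2). Hence

$$\sum_iv_{0i}^2=o(\sigma_2/n).\tag{4.4}$$

*Step 2: Conditional bias.* Since $\sum_iv_{0i}=1$, we have $\hat F_A(y)=\sum_j\sum_iv_{ji}H_j(y-Y_i)$, where

$$H_j(t)=\tfrac121_{\{j=0\}}+\frac1\pi\int_0^\infty w_j(r)\sin(rt)\frac{dr}r.$$

For $j\ge1$, $H_j(t)$ is a fixed Schwartz function of $r_jt$. For all $j$, $\int|H_j'|\le C$. Also $\sum_jH_j(t)=H(r_Jt)$, where $H$ is fixed and $H-1_{[0,\infty)}$ is integrable.

The distribution function of $A+Bx$ is Lipschitz in $x\in[-h,h]$ with constant $M$. Thus $\Gamma_j(x)=EH_j(y-A-Bx)$ is Lipschitz there with constant $C$. Since $\sum_j\int_I|k_j|=O(L^4)$, the conditional mean of $\hat F_A(y)$ is

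$$\sum_j\int_Ik_j\Gamma_j+O(n^{-2/3}L^4).$$

We have $\|H_0^{(p+1)}\|\le r_1^{p+1}$, so Taylor's theorem gives

$$\Big|\int_Ik_0\Gamma_0-\Gamma_0(0)\Big|\le Cp\,\frac{(hr_1)^{p+1}}{(p+1)!}=O(n^{-3}).$$

For $j\ge1$, $k_j^{\rm ft}(\omega)=EK_{\beta_j}^{\rm ft}\{(\omega+\xi)/\lambda_j\}$, where $\xi$ is Normal with mean $0$ and variance $8L/h^2$. By Lemma 4.1(a), this equals $1+O(n^{-4})$ for $|\omega|\le r_{j+1}$. As $|B|\le1$, it follows that $\int_{\mathbb R}k_j\Gamma_j=\Gamma_j(0)+O(n^{-4})$. The range $|x|>h$ contributes $O(n^{-3})$ to this integral.

Under (C2) we must also remove $[-h,0)$. On that interval $|\Gamma_j|\le M\int|H_j|\le C/r_j$. The bound on $Q_\beta$ in Lemma 4.1(c) gives $\int_{-h}^0|k_j|\le CL^3e^{-\pi\beta_j}$. By (2.1), these contributions sum over $j$ to $O(n^{-1/2})$.

Finally, $\sum_j\Gamma_j(0)=EH\{r_J(y-A)\}=F_A(y)+O(1/r_J)$. The conditional bias is therefore $O(n^{-1/2}L^{1/4})$, uniformly in $y$. This is negligible in both parts of (4.1).

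*Step 3: Conditional variance.* Let $e_j(y)$ be $\sum_iv_{ji}H_j(y-Y_i)$ minus its conditional mean. Then $e_0$ is the convolution of $H_0'$ with a centered, weighted empirical distribution function. Symmetrization, Doob's inequality and (4.4) give

$$E\|e_0\|^2\le C\sum_iv_{0i}^2=o(\sigma_2/n).\tag{4.5}$$

Given $m\le J$ and constants $c_1,\dots,c_m$, put

$$T_i=\sum_{j=1}^mc_jv_{ji}H_j,\qquad\Delta=\sum_i\int T_i^2,\qquad v(y)=\sum_iET_i(y-Y_i)^2.$$

Then $v\le M\Delta$ and $\int v=\Delta$. We have $\sum_jw_j\le1$ and $\int_0^\infty w_j(r)r^{-2}dr\le(\log\rho)/r_{j-1}$. Plancherel's identity, Jensen's inequality and (4.3) now yield

$$\Delta=\frac1\pi\sum_i\int_0^\infty\Big\{\sum_{j=1}^mc_jv_{ji}w_j(r)\Big\}^2\frac{dr}{r^2}\le\frac{\rho^2\log\rho}{\pi n}\sum_{j=1}^mc_j^2V_j(1+\varepsilon_j).\tag{4.6}$$

Take $m=J$ and $c_j=1$. By (4.2), (4.5) and Step 2, the mean-squared error is at most $\{\rho^2+o(1)\}M\sigma_2/(\pi n)$.

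*Step 4: The supremum.* Now take $c_j=V_j^{-1/2}$, and put

$$S_m=\sum_{j=1}^mV_j^{-1/2}e_j,\qquad t=\rho^{-1}(2\pi n/M)^{1/2}.$$

By (4.6), $t^2M\Delta/2\le\log r_m+o(L)$, uniformly in $m$. Since $V_j\le C(\log L+J-j)$, (4.3) gives

$$\max_i\|T_i\|\le Cn^{-1}\sum_j\lambda_jV_j^{1/2}=o(n^{-1/2}).$$

The independent summands of $tS_m(y)$ are thus uniformly $o(1)$, whence

$$E\cosh tS_m(y)\le\exp[\{1+o(1)\}t^2v(y)/2].$$

Convexity of the exponential, together with $0\le v\le M\Delta$ and $\int v=\Delta$, gives

$$E\int\{\cosh tS_m(y)-1\}\,dy\le M^{-1}\exp[\{1+o(1)\}t^2M\Delta/2]\le r_mn^{o(1)}.$$

The spectrum of $S_m$ lies in $[-r_{m+1},r_{m+1}]$, so $\|S_m'\|\le r_{m+1}\|S_m\|$ by Bernstein's inequality. Consequently $|S_m|\ge(1-L^{-1})\|S_m\|$ on an interval of length $(Lr_{m+1})^{-1}$, and

$$E\cosh\{(1-L^{-1})t\|S_m\|\}\le r_m^2n^{o(1)}.\tag{4.7}$$

Jensen's inequality gives $tE\|S_m\|\le2m\log\rho+o(L)$.

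With $V_{J+1}=0$, summation by parts gives $\sum_{j\ge1}e_j=\sum_m(V_m^{1/2}-V_{m+1}^{1/2})S_m$. The coefficients are nonnegative, so

$$E\Big\|\sum_{j\ge1}e_j\Big\|\le\frac2t\Big\{\sum_jV_j^{1/2}\log\rho+o(LV_1^{1/2})\Big\}=\{\rho+o(1)\}\Big(\frac{2M}{\pi n}\Big)^{1/2}\sigma_1.$$

Combine this with (4.5) and Step 2, and let $\rho\downarrow1$. □

### PROOF OF THE LOWER BOUNDS IN (4.1)

*Step 1: A tree of perturbations.* Fix $M'\in(0,M)$ and an integer $d\ge8$. Let $N$ be the largest even integer not exceeding $n^{1/(2d)}$, and put $\delta_j=N^{-j}$. The index $j$ now runs over the *levels* $5,\dots,d-2$.

Keep $\beta_j$ as before under (C1), and under (C2) redefine it as $\pi^{-1}(d-1-j)\log N$. Define $V_j$ from $\beta_j$ by the table. Then

$$\lim_{d\to\infty}\lim_{n\to\infty}\sigma_s^{-1}\sum_jV_j^{s/2}\log N=1,\qquad s=1,2.\tag{4.8}$$

Choose a probability density $f_0\le M'$ that equals $M'$ on $[-2c,2c]$, for some $c\in(0,1)$, and satisfies $f_0(a)\ge C^{-1}(1+a^2)^{-1}$.

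A *node* of level $j$ is a word $\nu=(i_1,\dots,i_j)$ with digits in $\{0,\dots,N/2-1\}$. Its location is $z_\nu=c\sum_ki_k\delta_k$. A *leaf* $\zeta$ is a node of level $d-2$, and $\zeta|j$ denotes its first $j$ digits. We have $|z_\zeta-z_{\zeta|j}|\le c\delta_j/2$. If two leaves first differ in digit $m+1$, then their ancestors at levels greater than $m$ are at least $c\delta_{m+1}/2$ apart.

Put $\mu_j(r)=e^{-\delta_jr}-e^{-\delta_{j-1}r}$ and

$$U_j(t)=\int_0^\infty\mu_j(r)e^{irt}\frac{dr}r=\log\frac{\delta_{j-1}-it}{\delta_j-it},\qquad\alpha_j=\Big(\frac{2M'V_j}{\pi n}\Big)^{1/2}.$$

For $|b|<1$ and a node $\nu$ of level $j$, define

$$\psi_\nu(a,b)=\frac{\alpha_j\Re\{q_{\beta_j}(b)U_j'(a-z_\nu)\}}{Q_{\beta_j}(0)},\qquad f_\theta(a,b)=\tfrac12f_0(a)+\sum_\nu\theta_\nu\psi_\nu(a,b).$$

We have $|U_j'(t)|\le\min(2/|t+i\delta_j|,\delta_{j-1}/t^2)$. The sum of $|U_j'(a-z_\nu)|$ over level $j$ is therefore at most $CLN^j/(1+a^2)$. Moreover $1/Q_{\beta_j}(0)\le CN^{d-1-j}$ and $\alpha_j\le CL^{1/2}N^{-d}$. Hence, whenever $\max|\theta_\nu|\le2L$,

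$$\sum_\nu|\theta_\nu\psi_\nu(a,b)|\le\eta_nf_0(a),\qquad\eta_n=CL^{5/2}/N.\tag{4.9}$$

Each $\psi_\nu$ integrates to zero. For large $n$, then, $f_\theta$ is a probability density under which every $A+Bx$ has density at most $M'(1+2\eta_n)\le M$. Its intercept distribution function is

$$F_\theta(y)=F_0(y)+\sum_\nu\theta_\nu\alpha_j\Re U_j(y-z_\nu),\tag{4.10}$$

where $j$ is the level of $\nu$.

*Step 2: Information.* Let $D_\nu(x,y)=\int_{-1}^1\psi_\nu(y-bx,b)\,db$. The conditional density of $Y$ is $p_\theta=p_0+\sum\theta_\nu D_\nu$, and the Fisher information matrix of the sample is

$$\langle\nu,\nu'\rangle=n\iint\frac{D_\nu D_{\nu'}}{p_\theta}\,dy\,dF_X(x).$$

We claim that, uniformly in the nodes and in $\max|\theta_\nu|\le2L$:

(i) $\langle\nu,\nu\rangle\le\{2+o(1)\}\log N$;

(ii) $\langle\nu,\nu'\rangle=o(\log N)$ if the levels differ, or if both equal $j$ and $|z_\nu-z_{\nu'}|\ge c\delta_{j-1}/2$;

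(iii) $\langle\nu,\nu'\rangle=o(1)$ if the first digits differ.

First replace the measure $p_\theta^{-1}dy\,dF_X$ by $(g_{\operatorname{sgn}x}/M')\,dy\,dx$ on $\mathscr D\times\mathbb R$, and call the resulting inner product $\langle\cdot,\cdot\rangle_*$. With $t=y-z_\nu$,

$$D_\nu(x,y)=-\alpha_j\int_0^\infty\mu_j(r)\frac{Q_{\beta_j}(rx)}{Q_{\beta_j}(0)}\sin(rt)\,dr.$$

Lemma 4.1(b) gives $\int_{\mathscr D}g_{\operatorname{sgn}u}\{Q_{\beta_j}(u)/Q_{\beta_j}(0)\}^2du\le1/V_j$. Apply Plancherel's identity in $y$, substitute $u=rx$, and use the Cauchy–Schwarz inequality in $u$. With $z=z_\nu-z_{\nu'}$, this yields

$$\begin{aligned}|\langle\nu,\nu'\rangle_*|&\le2\Big|\int_0^\infty\mu_j(r)\mu_{j'}(r)\cos(rz)\frac{dr}r\Big|\\&=2\bigg|\log\frac{|\delta_j+\delta_{j'-1}+iz|\,|\delta_{j-1}+\delta_{j'}+iz|}{|\delta_j+\delta_{j'}+iz|\,|\delta_{j-1}+\delta_{j'-1}+iz|}\bigg|.\end{aligned}$$

The right-hand side is $2\log N+O(1)$ in case (i), and $O(1)$ in case (ii).

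Next we localize $D_\nu$. Since $U_j'(t)=-i\int_{\delta_j}^{\delta_{j-1}}(t+is)^{-2}ds$, Lemma 4.1(d) gives

$$D_\nu(x,y)=\alpha_j\,\Im\int_{\delta_j}^{\delta_{j-1}}\frac{\Phi_{\beta_j}\{(t+is)/x\}}{(t+is)^2-x^2}\,ds.$$

For $x\in\mathscr D$ the numerator is bounded, under either design condition. Also $\int|(t+is)^2-x^2|^{-2}dt=\pi/\{2s(x^2+s^2)\}$. Using Minkowski's inequality for the first bound, we obtain

$$\int D_\nu^2\,dy\le\frac{C\alpha_j^2\delta_{j-1}}{x^2},\qquad|D_\nu|\le\frac{C\alpha_j\delta_{j-1}}{t^2}\quad\text{for }|t|\ge2|x|.$$

Apply the first bound on $\{|x|>N^{-2},\,|t|\le2|x|\}$ and the second on $\{|t|>2\max(|x|,N^{-2})\}$. Note that $1/p_\theta\le C(1+x^2+t^2)$, $\delta_{j-1}\le N^{-4}$ and $n\alpha_j^2\le CL$. It follows that the part of $D_\nu$ outside the box $\{|x|\le N^{-2},\,|t|\le2N^{-2}\}$ has squared norm $O(L/N^2)$ in both inner products.

On the boxes $p_0=M'$, so the two measures there have ratio $1+o(1)$. The inner products therefore differ by $o(L)$, which proves (i) and (ii). In case (iii) the two boxes are disjoint, and so $\langle\nu,\nu'\rangle=O(L/N)$.

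*Step 3: Pointwise risk.* By translation we may take $y=0$. For $|s|\le1$, put $\theta_\nu=s(V_j/V_5)^{1/2}$ at the all-zero node of each level $j$, and $\theta_\nu=0$ elsewhere. Write $W=\sum_jV_j\log N$.

Since $U_j(0)=\log N$, $F_\theta(0)$ is affine in $s$, with squared slope $2M'W^2/(\pi nV_5)$. By (i) and (ii), the information for $s$ is at most $\{2+o(1)\}W/V_5$, a quantity that tends to infinity. The van Trees inequality with prior density $\cos^2(\pi s/2)$ bounds the Bayes risk below by the squared slope divided by the sum of $\pi^2$ and the mean information [Gill and Levit (1995)]. Thus

$$R_n(0)\ge\{1+o(1)\}M'W/(\pi n).$$

Now use (4.8) and let $M'\uparrow M$.

*Step 4: A shift along a random branch cannot be detected.* Let $P_\theta$ be the law of the sample, and let $1_\zeta$ be the indicator vector of the nodes $\zeta|j$. We show that, for either sign and uniformly in $\max|\theta_\nu|\le L$,

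$$\big\|\operatorname{ave}_\zeta P_{\theta\pm1_\zeta}-P_\theta\big\|_{\rm TV}\to0,\tag{4.11}$$

the average being over all leaves. Define

$$s_{\zeta,m}=\pm\sum_{5\le j\le m}D_{\zeta|j}/p_\theta,\qquad Z_{\zeta,m}=\prod_{i=1}^n\{1+s_{\zeta,m}(X_i,Y_i)\},$$

omitting the subscript $m$ when $m=d-2$. Thus $Z_\zeta=dP_{\theta\pm1_\zeta}/dP_\theta$. Each function $s=s_{\zeta,m}$ satisfies $E_\theta s=0$, $\sup|s|=O(\eta_n)$ and $nE_\theta s^2=O(L)$. Terms of third order in such functions therefore contribute $O(L\eta_n)=o(1)$ below.

Let $\mathscr G_\zeta$ be the event that $Z_{\zeta,m}\le N^{m-3}$ for all $4\le m\le d-2$. Under $P_{\theta\pm1_\zeta}$, the variable $\log Z_{\zeta,m}$ has variance $O(L)$. By (i) and (ii), its mean is

$$nE_\theta\big(s_\zeta s_{\zeta,m}-\tfrac12s_{\zeta,m}^2\big)+o(1)\le\{m-4+o(1)\}\log N.$$

Chebyshev's inequality shows that $\tilde Z=\operatorname{ave}_\zeta Z_\zeta1_{\mathscr G_\zeta}$ satisfies $E_\theta\tilde Z\to1$.

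Suppose that $\zeta$ and $\zeta'$ have exactly $m$ initial digits in common. Such pairs form a proportion at most $(N/2)^{-m}$ of all pairs. Direct multiplication gives

$$E_\theta\frac{Z_\zeta Z_{\zeta'}}{Z_{\zeta,m}}=\Big\{1+E_\theta\frac{(s_\zeta-s_{\zeta,m})(s_{\zeta'}-s_{\zeta,m})}{1+s_{\zeta,m}}\Big\}^n\le\begin{cases}1+o(1),&m=0,\\N^{o(1)},&1\le m\le3,\\N^{2+o(1)},&m\ge4.\end{cases}$$

The first bound uses (iii) and the second uses (ii). In the third, (ii) covers every pair of nodes except the pair at level $m+1$, which is bounded by (i).

For $m\le3$ we have $Z_{\zeta,m}=1$. For $m\ge4$, the event $\mathscr G_\zeta$ limits the contribution of these pairs to $E_\theta\tilde Z^2$ to

$$(N/2)^{-m}N^{m-3}N^{2+o(1)}=N^{-1+o(1)}.$$

Hence $E_\theta\tilde Z^2\le1+o(1)$, and $\tilde Z\to1$ in $L^1(P_\theta)$. The difference $\operatorname{ave}_\zeta Z_\zeta-\tilde Z$ is nonnegative and has mean $o(1)$. This proves (4.11).

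*Step 5: Conclusion.* Give the $\theta_\nu$ independent uniform distributions on the integers in $[-L,L]$. Let $\Pi$ denote this prior, and $\mathscr L$ the joint law of $\theta$ and the sample.

Consider the Markov operation that leaves the sample unchanged and adds $\epsilon1_\zeta$ to $\theta$, where the sign $\epsilon$ and the leaf $\zeta$ are independent and uniform. The resulting joint law assigns to $\theta$ the measure

$$\operatorname{ave}_{\epsilon,\zeta}\Pi(\theta-\epsilon1_\zeta)P_{\theta-\epsilon1_\zeta}.$$

Replacing $\Pi(\theta-\epsilon1_\zeta)$ by $\Pi(\theta)$ changes this law by $O(d/L)$ in total variation. By (4.11), the operation therefore changes $\mathscr L$ by $o(1)$. So does any fixed number $k$ of repetitions.

Let $\hat F$ be any estimator, and define $F_\theta$ by (4.10) for all $\theta$. After $k$ repetitions, the error $e=F_\theta-\hat F$ becomes

$$e+\sum_{i=1}^k\epsilon_iu_{\zeta_i},\qquad u_\zeta(y)=\sum_j\alpha_j\Re U_j(y-z_{\zeta|j}),$$

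where the signs and leaves are independent of $e$. Put $\mathscr H=\sum_j\alpha_j\log N$. Since

$$\Re U_j(t)=\tfrac12\log\{(\delta_{j-1}^2+t^2)/(\delta_j^2+t^2)\},$$

we have $u_\zeta(z_\zeta)\sim\mathscr H$, while $u_\zeta(z_{\zeta'})=o(\mathscr H)$ if the first digits of $\zeta$ and $\zeta'$ differ.

With probability tending to $1$, the $k$ first digits are distinct. With probability at least $1-2^{-k}$, some $i$ satisfies $\epsilon_ie(z_{\zeta_i})\ge0$. When both events occur, the shifted error has norm at least $\{1-o(1)\}\mathscr H$. The shifted law is within $o(1)$ of $\mathscr L$, so

$$R_n\ge E_{\mathscr L}\|F_\theta-\hat F\|-o(\mathscr H)\ge\{1-2^{-k}-o(1)\}\mathscr H$$

for a sequence of estimators whose maximal risks are within $o(\mathscr H)$ of $R_n$. Let $k\to\infty$, apply (4.8), and let $M'\uparrow M$. This completes the proof of Theorems 3.1 and 3.2. □

### PROOF OF THEOREM 3.3

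First suppose that $|B|\le1$, that the design density is bounded away from $0$ and $\infty$ on $[-h,h]$, and that the conditional densities are bounded there. Use the two-sided estimator with $\beta_j=0$. Steps 1–4 of the upper bound hold with every $V_j$ equal to a sufficiently large constant.

Changing $Y_i$ changes $\|e_0\|$ by at most $C|v_{0i}|$. The bounded differences inequality and (4.5) therefore give $E\exp(n^{1/2}\|e_0\|)=n^{o(1)}$, conditionally on a design in $\mathscr E$. Together with (4.7) and the bias bound, this yields

$$E\big\{\exp(C^{-1}n^{1/2}\|\hat F_A-F_A\|);\mathscr E\big\}\le n^C\tag{4.12}$$

for large $n$. For a fixed taper, the constants depend only on $h$, $M$ and the bounds on the design density.

In the general case choose $b\ge1$, of order $L^{1/\kappa}$, such that $P(|B|>b)\le n^{-2}$. If $B$ is bounded, take $b$ constant. Conditioning $(A,B)$ on $|B|\le b$ changes the target by at most $n^{-2}$ and the law of the sample by at most $n^{-1}$ in total variation. It at most doubles $M$.

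For each $x$ in a grid of spacing of order $1/n$ in $[x_1,x_2]$, retain the cases with $|X_i-x|\le h/b$. Regard $b(X-x)$ as the stimulus, $B/b$ as the slope and $A+Bx$ as the intercept. Given their number, the retained cases form an independent sample to which (4.12) applies, with constants uniform in $x$ and $n$.

Outside an event of probability $O(n^{-1})$, all these sample sizes are of exact order $n/b$ and all the corresponding events $\mathscr E$ occur. Sum (4.12) over the grid and apply Jensen's inequality. The expected maximal error on the grid is then $O\{(b/n)^{1/2}L\}$. Extending the estimator by its value at the nearest grid point adds $O(b/n)$. □
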